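# A Recency Dichotomy for Synchronous Sampled Fictitious Play with Exact Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Epelman, Ghate and Smith solve finite-horizon dynamic programs by Sampled Fictitious Play (SFP). Each state is a player that draws an action from its last $L$ best responses and best responds to running averages of simulated rewards. Their convergence argument gives no rate and does not depend on how the $L$ entries are weighted. We show that these weights decide the speed of the synchronous algorithm. Let the horizon be $T$ and let rewards lie in $[-1,1]$. If the weights are nonincreasing in age, then with high probability the error falls below $\epsilon$ after a number of iterations polynomial in $T$, $L$, $1/\epsilon$ and the logarithm of the problem size. For every other choice of weights, we construct problems with $O(T^2)$ state-action pairs on which SFP with exact evaluation has error at least one for $2^{\Omega(T)}$ iterations. The order of this exponent is optimal. We also prove two lower bounds of $2^{\Omega(\sqrt T)}$ for single-sample SFP on deterministic instances of polynomial size. One holds when actions are delayed by one or more iterations. The other holds for the original sampling rule with $L=1$ when some states belong to an opponent.

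## 1 Introduction

In this paper, we ask how far the convergence guarantee for Sampled Fictitious Play (SFP) on dynamic programs can be strengthened. SFP was introduced in [8] as an optimization heuristic. Epelman, Ghate and Smith [6] adapted it to finite-horizon stochastic dynamic programs by making each state a player, and proved that it finds an optimal policy almost surely. We study their synchronous version, in which every action of every state is evaluated in every iteration. Slow convergence therefore cannot be blamed on a lack of exploration.

A player in [6] has two memories. Its reward estimates average over the whole past, whereas its actions are drawn uniformly from its last $L$ best responses. Other weights on these $L$ entries arise naturally. A designer may discount old entries, and a parallel implementation may be unable to use the newest one. The backward induction in [6] cannot tell such variants apart, because it waits until all entries of a history are optimal.

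Let $\lambda_l$ be the probability of drawing the best response of age $l$. For horizon $T$ and rewards in $[-1,1]$, we prove the following.

(i) If $\lambda_1\ge\dots\ge\lambda_L$, then with high probability the error after $k$ iterations is $O(T^4\sqrt{L/k})$, up to a logarithmic factor. This covers the synchronous algorithm of [6].

(ii) If $\lambda_{q-1}<\lambda_q$ for some $q$, by however little, then with exact evaluation the worst-case number of iterations needed to bring the error below one is $2^{\Theta(T)}$. The constants depend on $\lambda$.

(iii) With a single sample, $2^{\Omega(\sqrt T)}$ iterations can be needed on deterministic instances of polynomial size. This happens when all weight is on one age $L\ge2$. It also happens for $L=1$ in zero-sum games of perfect information.

The main observation concerns a player's reward compared with that of its best fixed action. With nonincreasing weights, a player cannot outperform that action in the long run. With any other weights it can, provided that the values of its actions oscillate in the right phase. We use this surplus to build a group of players that reproduces an oscillation at a larger amplitude. Other players generate a tiny oscillation of exponential duration, which repeated amplification turns into a constant error.

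The second section fixes the model and the third describes the algorithm. Upper bounds are proved in the fourth section and lower bounds in the fifth. The sixth section compares the results with earlier work and states what remains open.

## 2 Problem Formulation

A problem has finite state sets $S_1=\{s_1\},S_2,\dots,S_{T+1}$. States in $S_{T+1}$ are terminal and have value zero. Every other state $s\in S_t$ has a finite set of actions. Action $a$ earns $r(s,a)\in[-1,1]$, and an oracle then draws the next state from a distribution on $S_{t+1}$ that depends on $(s,a)$. The problem is *deterministic* if all these distributions are point masses. Let $N$ be the number of state-action pairs.

For a randomized policy $\pi$, let $V_\pi(s)$ be the expected total reward from $s$ onward, and let $Q_\pi(s,a)$ be the same quantity when the first action is $a$. The optimal values are $V^*$ and $Q^*$. We do not assume that the optimal policy is unique.

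## 3 Algorithm Description

Fix a probability vector $\lambda=(\lambda_1,\dots,\lambda_L)$ with $\lambda_L>0$. We write $b_k(s)$ for the best response of player $s$ in iteration $k$.

**Synchronous Sampled Fictitious Play with History Weights $\lambda$**

Set $U_0=0$. For $k=1,2,\dots$:

1. *Action sampling.* If $k=1$, each player draws an action uniformly. Otherwise each player $s$ draws an age $l$ from $\lambda$ and takes $b_{k-l}(s)$, where $b_j=b_1$ for $j<1$. The draws are independent. Let $\pi_k$ be the randomized policy from which they are made.

2. *Best response.* For each $(s,a)$, let $G_k(s,a)$ be the total reward of a simulated path that starts with $(s,a)$ and then follows the sampled actions. Set
$$U_k(s,a)=U_{k-1}(s,a)+G_k(s,a),\qquad M_k(s)=\max_a U_k(s,a).$$
Let $b_k(s)$ be the maximizer of lowest index.

3. *History update.* Each player keeps its $L$ latest best responses.

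The estimate of $V^*(s)$ is $M_k(s)/k$. We abbreviate $V_k=V_{\pi_k}$ and $Q_k=Q_{\pi_k}$. A path meets each player at most once, so $G_k$ has conditional mean $Q_k$ given the earlier iterations. We call this procedure *single-sample* SFP. SFP with *exact evaluation* sets $G_k=Q_k$, which is the limit of averaging many samples in each iteration.

Uniform weights give the synchronous algorithm of [6], apart from the treatment of histories that are not yet full. This difference disappears for $L=1$. The proofs in Section 4 allow any sampling rule in the first $L$ iterations, so they cover that algorithm for every $L$.

We measure the policy, the best response and the estimate together:
$$\mathrm{err}_k=\max_s\max\Big\{V^*(s)-V_k(s),\ \ V^*(s)-Q^*(s,b_k(s)),\ \ |V^*(s)-M_k(s)/k|\Big\}.$$

## 4 Convergence Results

For $\delta\in(0,1)$, put $\xi_k=\sqrt{2\ln(8Nk^3/\delta)}$.

**Theorem 4.1.** *Suppose $\lambda_1\ge\dots\ge\lambda_L$. With probability at least $1-\delta$, single-sample SFP satisfies*
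$$\mathrm{err}_k\le \frac{64\,T^4(\xi_k+\sqrt L)}{\sqrt k}\qquad\text{for all }k.$$
*With exact evaluation, the bound always holds with $\xi_k$ replaced by zero.*

We first show that a player cannot earn much more than the increase in $M_k$. It will follow that a current value is never far below its average over a preceding window. This prevents errors from compounding across periods.

Replace each reward $r$ by $(r+1)/(2T)$. This preserves best responses, divides errors by $2T$, and puts every $G_k$ in $[0,1]$. Let $\hat G_k(s)=\sum_a\pi_k(a|s)G_k(s,a)$. With probability at least $1-\delta$,
$$\Big|\sum_{j=i+1}^k (G_j-Q_j)(s,a)\Big|\le\xi_k\sqrt{k-i},\qquad \Big|\sum_{j=i+1}^k (\hat G_j-V_j)(s)\Big|\le\xi_k\sqrt{k-i}\tag{1}$$
for all $s$, $a$ and $0\le i<k$. Indeed, the Azuma–Hoeffding inequality bounds the failure probability by $\sum_k4Nk\,e^{-\xi_k^2/2}<\delta$.

We work on this event, fix $K$, consider only $k\le K$, and write $\xi=\xi_K$. With exact evaluation, take $\xi=0$.

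**Lemma 4.2.** *If $\lambda$ is nonincreasing, then $\sum_{j=i+1}^k\hat G_j(s)\le M_k(s)-M_i(s)+2L$ for $0\le i<k$.*

*Proof.* Omit $s$, and let $d_j(k)=M_k-U_k(b_j)$ for $1\le j\le k$. Then $0\le d_j(k)\le k-j$. For $k\ge L$, define
$$\Psi_k=\sum_{l=1}^{L-1}\lambda_{l+1}d_{k-l}(k)\in[0,L].$$
For $k>L$, the identity $d_{k-1}(k-1)=0$ and the monotonicity of $\lambda$ give
$$\hat G_k=M_k-M_{k-1}-\sum_{l=1}^L\lambda_l d_{k-l}(k)+\Psi_{k-1}\le M_k-M_{k-1}-\Psi_k+\Psi_{k-1}.$$
For $k\le L$ we have $\hat G_k\le M_k-M_{k-1}+1$. Summing proves the claim. □

**Lemma 4.3.** *Let $\lambda$ be nonincreasing, $s\in S_t$ and $1\le w\le k$. Put $n=T+1-t$ and $\eta_w=3L+2\xi\sqrt w$. Then*
$$wV_k(s)+n\eta_w\ \ge\ \max\Big\{M_k(s)-M_{k-w}(s),\ \sum_{j=k-w+1}^kV_j(s)\Big\}.$$

*Proof.* We use backward induction, with all values zero at terminal states. Every $a$ in the support of $\pi_k(\cdot|s)$ satisfies $U_k(s,a)\ge M_k(s)-L$. For such an action, the induction hypothesis and (1) give
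$$wQ_k(s,a)+(n-1)\eta_w\ge\sum_{j=k-w+1}^kQ_j(s,a)\ge M_k(s)-M_{k-w}(s)-L-\xi\sqrt w.$$
Averaging over $a$ proves the first bound. The second follows from the same inequality, since Lemma 4.2 and (1) give
$$M_k(s)-M_{k-w}(s)\ge\sum_{j=k-w+1}^kV_j(s)-2L-\xi\sqrt w.\qquad\square$$

Define
$$E_t(k)=\max_{s\in S_t}\sum_{j\le k}\big(V^*(s)-V_j(s)\big),\qquad E(k)=\max_tE_t(k),\qquad Y_k(s)=kV^*(s)-M_k(s).$$
For any $\lambda$ and $s\in S_t$, (1) implies
$$-\xi\sqrt k\le Y_k(s)\le E_{t+1}(k)+\xi\sqrt k,\tag{2}$$
$$k\big(V^*(s)-Q^*(s,a)\big)\le Y_k(s)+M_k(s)-U_k(s,a)+\xi\sqrt k.\tag{3}$$
The upper bound in (2) comes from evaluating $U_k$ at an optimal action. The other two bounds use $Q_j\le Q^*$.

**Lemma 4.4.** *If $\lambda$ is nonincreasing, then $E(k)\le B\sqrt k$, where $B=16T^3(\xi+\sqrt L)$.*

*Proof.* For $j\ge w$, Lemma 4.3 gives
$$V^*(s)-V_j(s)\le\big(Y_j(s)-Y_{j-w}(s)+T\eta_w\big)/w.\tag{4}$$
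Sum over $w<j\le k$. The $Y$ terms reduce to $\sum_{j=k-w+1}^kY_j-\sum_{j=1}^wY_j$, so (2) yields
$$E_t(k)\le E(w)+E_{t+1}(k)+2\xi\sqrt k+kT\eta_w/w.$$
Since $E_{T+1}=0$,
$$E(k)\le TE(w)+2T\xi\sqrt k+kT^2\eta_w/w.$$

We now use induction on $k$. For $k\le B^2$ the claim follows from $E(k)\le k$. Otherwise take $w=\lfloor k/(4T^2)\rfloor\ge k/(8T^2)$. The first term is at most $B\sqrt k/2$. The other two total at most $8T^3\xi\sqrt k+24T^4L$, which is at most $B\sqrt k/2$ because $\sqrt k>B$. □

Apply (2), then (3) with $a=b_k(s)$, and then (4) with $j=w=k$. For $k\ge L$, each of the three errors is at most $2B/\sqrt k$. For $k<L$ this bound exceeds one and is trivial. Taking $k=K$ and undoing the scaling proves Theorem 4.1.

For other weights, backward induction still gives an exponential bound.

**Proposition 4.5.** *For every $\lambda$, the conclusions of Theorem 4.1 hold with the bound $T3^T(2\xi_k+L)/\sqrt k$.*

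*Proof.* Keep the scaling above. Suppose $V^*-V_j\le c_{t+1}/\sqrt j$ on $S_{t+1}$ for all $j\le K$. Then $E_{t+1}(k)\le2c_{t+1}\sqrt k$. By (2) and (3), $b_k(s)$ and all actions in the support of $\pi_k(\cdot|s)$ satisfy
$$V^*(s)-Q^*(s,a)\le(2c_{t+1}+2\xi+L)/\sqrt k.$$
Also $Q^*-Q_k\le c_{t+1}/\sqrt k$ on $S_t$. Together with (2), this bounds all three errors on $S_t$ by $c_t/\sqrt k$, where $c_t=3c_{t+1}+2\xi+L$. Solve from $c_{T+1}=0$ and multiply by $2T$. □

## 5 Lower Bound Results

We say that SFP is *stalled* in iteration $k$ if
$$Q^*(s_1,b_k(s_1))\le V^*(s_1)-1\qquad\text{and}\qquad M_k(s_1)/k\le V^*(s_1)-1.$$
All constants in this section may depend on $\lambda$.

**Theorem 5.1.** *Suppose $\lambda_{q-1}<\lambda_q$ for some $q\ge2$. There is $c>0$ such that, for all large $T$, some problem with horizon $T$ and $O(T^2)$ state-action pairs stalls SFP with exact evaluation in every iteration $k\le2^{cT}$.*

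Let $\tau_\lambda(T)$ be the least $k_0$ such that exact evaluation gives $\mathrm{err}_k<1$ for all $k\ge k_0$ on all problems of horizon $T$. Theorems 4.1 and 5.1 and Proposition 4.5 give the dichotomy
$$\tau_\lambda(T)=\begin{cases}O(T^8)&\text{if }\lambda_1\ge\dots\ge\lambda_L,\\ 2^{\Theta(T)}&\text{otherwise.}\end{cases}$$

By a *game* we mean a problem in which some states other than $s_1$ belong to an opponent. These players minimize $U_k$ in Step 2, and $V^*$ and $Q^*$ are minimax values.

**Theorem 5.2.** *Consider single-sample SFP in either of these settings:*

*(a) deterministic problems, with $\lambda_L=1$ for a fixed $L\ge2$;*

*(b) deterministic games, with $L=1$.*

*There is $c>0$ such that, for all large $T$, some instance with horizon $T$, $O(T)$ states and $O(T^2)$ actions per state has the following property. With probability at least $1-1/T$, SFP is stalled in every iteration $k\le2^{c\sqrt T}$.*

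We first develop tools common to both theorems and then give three examples.

### 5.1 Preliminaries: clocks and amplifiers

We build instances backward in time. A *design* has layers $0,1,\dots,D$, where layer $0$ is a terminal state. An action in layer $i$ has a real reward, a distribution on layer $i-1$, and a real *head start* $\beta(s,a)$. A design is run by setting $U_1=\beta$ and using exact evaluation for $k\ge2$.

Let $r_i$ and $\beta_i$ be the largest absolute reward and head start in layer $i$, with $\beta_0=0$. Put $\rho_i=r_1+\dots+r_i$. The first lemma shows that head starts can be produced by the usual uniform initialization.

**Lemma 5.3.** *Suppose the last layer of a design is a single state. There is a problem with rewards in $[-1,1]$ and horizon $O(\sum_i(1+r_i+\beta_i))$ with the following properties at the states of the design. The optimal values are unchanged. Under exact evaluation, $U_k$ equals its value in the design minus a positive constant that depends only on the layer.*

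*If the design is deterministic and $\lambda_L=1$, the same can be arranged for single-sample SFP, on the event that every player draws one designated action in iteration 1.*

*Proof.* Put $c_i=1+r_i+\beta_i+\beta_{i-1}$, $\Theta_i=c_1+\dots+c_i$ and $n_i=\lceil8c_i\rceil$. Each action $(s,a)$ of layer $i$ now earns zero and enters its own corridor of $n_i$ states. The original transition takes place at the end of the corridor.

Every corridor state maximizes and has two actions with the same transition. The free action earns $r(s,a)/n_i$. The costly action earns $\theta(s,a)>0$ less. Corridor states always choose the free action as their best response. Hence corridors affect neither the optimal values nor $Q_k$ for $k\ge2$.

We choose $\theta$ layer by layer so that $Q_1(s,a)=\beta(s,a)-\Theta_i$. This requires an expected deduction in iteration 1 of
$$z=r(s,a)+E[V_1(s')]-\beta(s,a)+\Theta_i,$$
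where $s'$ is the successor in layer $i-1$. By induction, $V_1(s')$ is within $\beta_{i-1}$ of $-\Theta_{i-1}$. Thus $1\le z\le2c_i$, and we take $\theta=2z/n_i\le1/2$.

In the single-sample case, designate the costly action in corridors and the first action elsewhere. Compute $V_1$ and $Q_1$ under the designated actions and take $\theta=z/n_i$. Nothing is random after iteration 1. □

Fix a large $n$, and put $K=2^n$ and $\kappa_i=1+iL$. Layer $i$ *carries* a family $\mathcal F$ of sequences at *scale* $\varepsilon>0$ over a *background* $h$ if, for each $f\in\mathcal F$, one of its states has
$$V_k=h(k)+\varepsilon f(k)\qquad(\kappa_i<k\le K).$$
A state can be copied into the next layer by a single action with reward zero.

An *input* is a convex combination of members of $\mathcal F$ plus a constant. A *score* for an input $f$ is a sequence $F$ with $F(k)-F(k-1)=f(k)$.

**Lemma 5.4.** *Let layer $i$ carry $\mathcal F$ at scale $\varepsilon$ over $h$. Take finitely many inputs $f_a$ with scores $F_a$, and suppose a unique leader $a(k)$ maximizes $F_a(k)$ for each $\kappa_i\le k\le K$. Then layer $i+1$ can carry the output*
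$$y(k)=\sum_{l=1}^L\lambda_l f_{a(k-l)}(k)$$
*at the same scale and over the same background. The new rewards are $\varepsilon$ times the constants in the inputs. The new head starts are at most $\varepsilon\max_a|F_a(\kappa_i)|+\kappa_i\rho_{i+1}$ in absolute value.*

*Proof.* Create a state $s$ with one action per input, using the convex weights as transition probabilities. Set
$$\beta(s,a)=\varepsilon F_a(\kappa_i)-\sum_{j=2}^{\kappa_i}Q_j(s,a).$$
For $\kappa_i\le k\le K$, the difference $U_k(s,a)-\varepsilon F_a(k)$ does not depend on $a$. Hence $b_k(s)=a(k)$. □

The same proof applies to a minimizing state, whose leader has the least score. Adding one constant to all inputs adds that constant to the output.

Now let $\mathcal F$ be a fixed finite family of nonconstant periodic sequences.

- A *clock* for $\mathcal F$ is a design with $O(n)$ layers, built with Lemma 5.4 and single-action states, whose last layer carries $\mathcal F$. Its rewards and the numbers $\varepsilon F_a(\kappa_i)$ must be at most $2^{-n}$ in absolute value.
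- An *amplifier* for $\mathcal F$ is a fixed recipe for one or two layers, built with Lemma 5.4. It turns a layer carrying $\mathcal F$ at scale $\varepsilon$ into one carrying $\mathcal F$ at scale $\gamma\varepsilon$ over the same background. The factor $\gamma>1$ does not depend on $n$.

Single-action states are given head start zero.

**Lemma 5.5.** *Suppose $\mathcal F$ has an amplifier and a clock of final scale $\varepsilon_c$, with $2^{-O(n^2)}\le\varepsilon_c\le2^{-n}$. Suppose all states maximize. For large $n$, Lemma 5.3 then yields a problem of horizon $O(\log(1/\varepsilon_c))$ that is stalled for all $k\le2^n$.*

*Proof.* Append amplifiers to the clock until the scale $\varepsilon$ first exceeds a large constant. This uses $D=O(\log(1/\varepsilon_c))$ layers. The clock's rewards total $O(n2^{-n})$ along any path, so its final background satisfies $|h|\le1$.

Choose $f\in\mathcal F$, with mean $\bar f$, and add an initial state with two actions. Action *quit* earns $1$ and nothing afterward. Action *enter* earns $-\varepsilon\bar f$ and leads to the state carrying $f$. For $\kappa_D<k\le K$,
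$$Q_k(s_1,\mathit{enter})=h(k)+\varepsilon\big(f(k)-\bar f\big).$$
This range contains a full period of $f$. Since $Q^*\ge Q_k$, a large enough constant $\varepsilon$ ensures
$$Q^*(s_1,\mathit{enter})\ge2.\tag{5}$$

Rewards in an amplifier are bounded by a constant times its scale, and the scales grow geometrically up to a constant. Therefore $\sum_i\rho_i=O(1)$. The partial sums of $f-\bar f$ are bounded, so
$$\sum_{j=2}^k\big(Q_j(s_1,\mathit{enter})-1\big)\le CD\qquad(k\le K)$$
for a constant $C$. Give *quit* head start $0$ and *enter* head start $-CD-1$. Then *quit* is the best response throughout, and $M_k(s_1)/k\le1$. By (5), SFP is stalled.

Finally, $\kappa_i=O(D)$, and the amplifier's scores at time $\kappa_i$ are $O(D)$. Summing the bound in Lemma 5.4 over the geometric scales gives $\sum_i\beta_i=O(D)$. Lemma 5.3 therefore gives horizon $O(D)$. □

Unreachable states can be deleted, and the horizon can be padded at the end with rewards of zero. Below, $\chi_j(k)$ is the indicator of $k\equiv j\pmod p$, for a period $p$ chosen in each example.

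### 5.2 Example 1: Weights That Are Not Nonincreasing

Here we prove Theorem 5.1 with $\mathcal F=\{-\chi_j:0\le j<p\}$.

**Lemma 5.6.** *If $\lambda_{q-1}<\lambda_q$, then $\mathcal F$ has an amplifier for every sufficiently large $p$.*

*Proof.* Assume $p>3L$.

*First layer.* We copy $\mathcal F$, and show that the layer can also carry any $p$-periodic $u$ with $|u|\le\lambda_q/4$. For each residue $j$, let $z_j=1/4-u(j+q)/\lambda_q\in[0,1/2]$, and take the input
$$f_j=\tfrac1p-\tfrac12\chi_{j+1}-z_j\chi_{j+q}-\big(\tfrac12-z_j\big)\chi_{j+L+1}.$$
Its score with $F_j(j)=0$ is periodic. The value $F_j(j+l)$ is at most $l/p-1/2$ for $1\le l\le L$, and equals $l/p-1$ for $L<l<p$. Both are negative, so action $j$ leads exactly when $k\equiv j$. The output is $1/p-\lambda_1/2-\lambda_qz_{k-q}$, which is $u(k)$ plus a removable constant.

*Second layer.* We construct the output $\sigma-(1+\sigma)\chi_0$ for some $\sigma>0$. Removing the constant and taking all shifts then gives $\gamma=1+\sigma$.

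Let $l_0$ be the least age with positive weight. Split one period into
$$I=\{1-l_0,\dots,p-L-1\},\qquad J=\{p-L,\dots,p-l_0\}.$$
One action has input $-\chi_0$ and score $Z(k)=-\lfloor k/p\rfloor$. It will lead on $J$. For each $j\in I$, another action will lead at $k\equiv j$. Its score is $F_j=\mu-\sigma d_j$, where
$$\mu(-l_0)=1,\qquad \mu(k)-\mu(k-1)=\sigma m_k,\qquad d_j=1-\chi_j+\sum_{i:\ i-q_i=j}x_i\chi_{i-1}.$$
Here $i$ ranges over $L<i<p$, with $q_i=q$ for $i\le p-L$ and $q_i=L$ otherwise. Thus $i-q_i\in I$ and $q_i\ge2$. The sequence $m$ is $p$-periodic, with
$$m_k=\begin{cases}-1,&L<k\le p-L,\\ 0,&p-L<k\le p-l_0,\\ 1,&p-l_0<k\le p.\end{cases}$$
It remains to choose $x_i\ge0$, $m_1,\dots,m_L>0$ and $\sigma$.

Suppose for now that the leaders are as intended. At $k\equiv0$, all the weight is on leaders from $J$, so the output is $-1$. For $1\le k<p$, the output divided by $\sigma$ is
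$$\omega_km_k-\nu_k+\lambda_{q_k}x_k-\lambda_{q_{k+1}-1}x_{k+1}.\tag{6}$$
Here $\omega_k=\sum_{l:\,k-l\in I}\lambda_l$ and $\nu_k=\lambda_1\mathbf 1\{k-1\in I\}$, with membership taken modulo $p$. Terms $x_i$ outside $L<i<p$ are omitted.

We make (6) equal to one. For $k=p-1,\dots,L+1$ in that order, set
$$x_k=\big(1-\omega_km_k+\nu_k+\lambda_{q_{k+1}-1}x_{k+1}\big)/\lambda_{q_k}.$$
The quantity $1-\omega_km_k+\nu_k$ lies in $[0,3]$, so $x_k\ge0$. After the first $L$ steps, the coefficient of $x_{k+1}$ is $\lambda_{q-1}/\lambda_q<1$. Hence the $x_k$ are bounded independently of $p$. This is where the strict increase in $\lambda$ is used.

For $1\le k\le L$ we have $\omega_k\ge\lambda_{l_0}$. Solving for $m_k$ gives positive values, also bounded independently of $p$. Thus $\sum_{k=1}^pm_k=-p+O(1)$. For large $p$, set $\sigma=-1/\sum_{k=1}^pm_k$, which is positive and $O(1/p)$. The increments of each $F_j$ are then periodic and $O(1/p)$, so the first layer supplies them as inputs.

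We finally check the leaders. Both $\mu$ and $Z$ decrease by one per period. Starting from $\mu(-l_0)=1$, the sequence $\mu$ strictly increases until time $L$, strictly decreases until time $p-L$, and equals zero on $J$. Hence $\mu>Z$ on $I$ and $\mu=Z$ on $J$. Since $d_j(j)=0$ and $d_j\ge1$ at all other residues, the intended leaders are the unique leaders. □

The clock repeatedly halves the period of a wave. Write $(\Lambda u)(k)=\sum_l\lambda_lu(k-l)$. Let $\psi_{P,R}$ have period $2P$ and equal $1$ on $[0,R)$, $-1$ on $[P,P+R)$, and $0$ elsewhere in $[0,2P)$.

We also need a way to subtract. Suppose $m$ states in a layer have value sequences $V^1,\dots,V^m$, with average $\bar V$. Let $\sum_jc_j=0$ and $|c_j|\le C$. A single-action state with reward zero that moves to the $j$th state with probability $(1+c_j/C)/m$ has value
$$\bar V+\frac1{mC}\sum_jc_jV^j.\tag{7}$$
The sequence $\bar V$ serves as the new background.

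**Lemma 5.7.** *Let $P$ be even, and let $g=P-R$ satisfy $L\le g<P/2-6L$. Suppose a layer carries $\{0,\Lambda\psi_{P,R}(\cdot-\phi)\}$ at scale $\varepsilon$. Then two more layers of bounded size carry $\{0,\Lambda\psi_{P/2,R'}(\cdot-\phi-3L)\}$ at scale $\varepsilon/4$. Here $R'$ does not depend on $\phi$, and $g\le P/2-R'\le g+6L$.*

*Proof.* By shifting all sequences, assume $\phi=0$. Put $f=\Lambda\psi_{P,R}$ and $\ell=\sum_ll\lambda_l$. Applying $\Lambda$ to the partial sums of $\psi_{P,R}$ gives a periodic score $F$ for $f$. It is nondecreasing on $[0,P]$ and nonincreasing on $[P,2P]$, and
$$F(k)=\begin{cases}k+1-\ell,&L-1\le k\le R,\\ P+R-1-k+\ell,&P+L-1\le k\le P+R.\end{cases}$$

Choose $\vartheta\in(0,1)$ so that $2\ell-2+\vartheta$ is not an integer. Let $c_0=\lceil2\ell-2+\vartheta\rceil\in[1,2L-1]$. For an integer $t\in[3L,R-L]$, let $f$ compete with the input $0$, given the constant score $t+1-\ell-\vartheta$. There are no ties, and $f$ leads exactly on $[t,t')$ modulo $2P$, where
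$$t'=P+R+c_0-t.$$
The output is $y_t=f\cdot\Lambda\mathbf 1_{[t,t')}$, with indicators extended periodically. Now $f=1$ on $[L,R]$ and $f=-1$ on $[P+L,P+R]$. Hence, for $3L\le t<v\le R-L$,
$$y_t-y_v=\Lambda\big(\mathbf 1_{[t,v)}-\mathbf 1_{[v',t')}\big).\tag{8}$$

Set $\alpha=3L$ and $R'=R+c_0-6L-P/2>0$. The four indices $\alpha$, $\alpha+R'$, $\alpha+P/2$ and $\alpha+P/2+R'$ lie in $[3L,R-L]$. Under $t\mapsto t'$ they become $\alpha+3P/2+R'$, $\alpha+3P/2$, $\alpha+P+R'$ and $\alpha+P$. By (8),
$$y_\alpha-y_{\alpha+R'}-y_{\alpha+P/2}+y_{\alpha+P/2+R'}=\Lambda\psi_{P/2,R'}(\cdot-\alpha).$$
Apply (7) once with these coefficients and once with zero coefficients. Finally, $P/2-R'=g+6L-c_0$. □

**Lemma 5.8.** *For every sufficiently large prime $p$, the family $\mathcal F$ has a clock with $O(n)$ state-action pairs per layer and final scale between $2^{-6n}$ and $2^{-n}$.*

*Proof.* Take $p$ odd and so large that $\sum_l\lambda_lz^l$ vanishes at no $p$th root of unity. Let $P_*$ be the least multiple of $p$ with $P_*\ge6L(n+2)$. Put $P_0=2^nP_*$ and $R_0=P_0-L$.

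For each integer $-2P_*<\phi\le0$, the sequence $\Lambda\psi_{P_0,R_0}(\cdot-\phi)$ equals one on $(\kappa_1,K]$. Two single-action states with rewards $0$ and $2^{-3n}$ therefore carry it together with $0$. Apply Lemma 5.7 $n$ times, separately for each $\phi$. We obtain $\Lambda\psi_{P_*,R}$ in all $2P_*$ phases, with $R\ge11L$ and $P_*-R\ge L$.

In each phase, add the states $y_t$ and $y_{t+1}$ from the preceding proof. Choose $t\in\{3L,3L+1\}$ so that $p$ does not divide $t'-1-t$. This is possible because the two candidates give numbers that differ by two.

The background of each phase cancels in $y_t-y_{t+1}$. By (8), summing these differences over the phases in one residue class modulo $p$ gives a shift of $\Lambda(\chi_t-\chi_{t'-1})$, and every shift arises in this way. At a $p$th root of unity $z\ne1$, this sequence has Fourier coefficient
$$\Big(\sum_l\lambda_lz^l\Big)\big(z^t-z^{t'-1}\big)\ne0.$$
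Its shifts therefore span all $p$-periodic sequences of mean zero, including each $1/p-\chi_j$. The coefficients needed are bounded independently of $n$, since only the residues of $t$ and $t'$ matter.

One more layer, using (7) on all $4P_*$ states, carries these sequences over a common background. Absorb the constant $1/p$ into that background. The scale is $\Theta(2^{-3n}4^{-n}/n)$. All scores used are $O(n2^n)$, so the size conditions on a clock hold for large $n$. □

Lemmas 5.5, 5.6 and 5.8 give a problem with horizon $O(n)$ that is stalled for $2^n$ iterations. It has $O(n)$ state-action pairs per period, including corridors. This proves Theorem 5.1.

### 5.3 Example 2: Delayed Actions

Now let $\lambda_L=1$. The averaging in (7) is unavailable in a deterministic problem, so we need a different clock.

**Lemma 5.9.** *Let $\lambda_L=1$, $L\ge1$ and $p\ge4$. Every fixed finite family of $p$-periodic sequences has a deterministic clock with layers of bounded size and final scale between $2^{-O(n^2)}$ and $2^{-n}$.*

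*Proof.* Let $f_P(k)=1-P\cdot\mathbf 1\{P\mid k\}$, which has score $k\bmod P$. Put $P_0=2^np$. Since $f_{P_0}=1$ on $[1,K]$, single-action states carry $\{af_{P_0}:a=0,\dots,p-1\}$ at scale $2^{-3n}$.

Suppose a layer carries the sequences $af_P(\cdot-\phi)$ at scale $\varepsilon$. Choose integers $0=t_0<\dots<t_{p-1}<t_p=P$, and use the scores
$$F_a(k)=\sum_{j=1}^a\Big(\big((k-\phi)\bmod P\big)-t_j+\tfrac12\Big).$$
The leader is the $a$ with $(k-\phi)\bmod P\in[t_a,t_{a+1})$, and it leads by at least $1/2$.

Let $u$ be $P$-periodic and constant on each of these intervals, with $|u|\le pP_0$. Add the constant $\theta u(t_a)$ to input $a$, where $\theta=1/(5pP_0K)$. Up to time $K$ this moves each score by at most $1/5$, so the leaders do not change. The output is
$$a(k-L)f_P(k-\phi)+\theta u(k-\phi-L).$$
The first term does not depend on $u$ and joins the background. The next layer can thus carry any fixed number of sequences $u(\cdot-\phi-L)$ at scale $\theta\varepsilon$.

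While $P\ge2p$, include $0$, $1$, $P/2$ and $P/2+1$ among the $t_a$, and take $u=af_{P/2}$ for $a=0,\dots,p-1$. After $n$ steps we have $P=p$. A last step with $t_a=a$ produces the required family. □

For $L\ge2$, take $p=3L+1$. Let $\mathcal F$ consist of the shifts of
$$g=-\chi_1-\chi_{L+1}-\chi_{L+2},\qquad \tilde g=-\chi_1-\chi_L.$$
The inputs $g+3/p$ and $\tilde g+2/p$ have mean zero. Their sums over $1,\dots,k$ are negative for $1\le k<p$, because $3L<p$ and $3(L+1)<2p$.

For each residue $j$, give action $j$ either of these inputs shifted by $j$, with score zero at time $j$. Action $j$ then leads exactly when $k\equiv j$. The output at time $j+L$ is $3/p$ for the first choice and $3/p-(1+1/p)$ for the second.

We can therefore produce $3/p+(1+1/p)u$ for every $p$-periodic $u$ with values in $\{0,-1\}$. This is a deterministic amplifier with $\gamma=1+1/p$.

Lemmas 5.5 and 5.9 give an instance with horizon $T=O(n^2)$, $O(T)$ states and a bounded number of actions per state. It is stalled for $2^n$ iterations provided that all initial draws are the designated ones.

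At each state, append $CT^2$ copies of the designated action, with higher indices. The copies have the same $U_k$ as the original and change no best response. For a large constant $C$, a union bound shows that all players initially draw the designated action or a copy with probability at least $1-1/T$. This proves Theorem 5.2(a).

### 5.4 Example 3: Play Against an Opponent

Let $L=1$ and $p=3$, and take $\mathcal F=\{\pm3\chi_j\}$. Lemma 5.9, applied with period six, supplies a clock. We write a sequence as the triple of its values at $k\equiv0,1,2$. The *mirror* of a state has the opposite owner and negated inputs and scores, so its output is negated.

The amplifier has two layers. In the first, a maximizing state has
$$\text{inputs }(2,-1,-1),\ (1,1,-2),\qquad\text{scores }(2,1,0),\ \big(\tfrac12,\tfrac32,-\tfrac12\big).$$
These inputs are $3\chi_0-1$ and $1-3\chi_2$. The leaders are $(1,2,1)$ and the output is $(2,-1,-2)$. The mirror has output $(-2,1,2)$. We include all shifts of both states.

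In the second layer, a maximizing state uses two shifts of the mirror's output, each minus $1/3$:
$$\text{inputs }\tfrac13(-7,2,5),\ \tfrac13(5,-7,2),\qquad\text{scores }\tfrac13(-7,-5,0),\ \tfrac13(0,-7,-5).$$
The leaders are $(2,1,1)$ and the output is $\frac13(-7,-7,5)$. Adding $7/3$ to both inputs gives $4\chi_2$. Shifts and mirrors complete an amplifier with $\gamma=4/3$.

The proof of Lemma 5.5 used the absence of an opponent only to obtain (5), so we verify (5) directly. Set the clock's rewards to zero, which changes minimax values by at most one. By symmetry, the states that carried $\pm3\chi_j$ at scale $\varepsilon$ now have minimax values $\pm\varepsilon v$, where initially $v=0$.

In the next amplifier, the minimizing states of the first layer have value $-\varepsilon|v-1|$. The maximizing states of the second layer have value $\varepsilon(2-|v-1|)$. Each amplifier therefore maps
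$$v\mapsto\tfrac34\big(2-|v-1|\big).$$
After two steps $v=21/16$, and the interval $[5/4,4/3]$ is invariant.

Take $f=3\chi_0$, so that $\bar f=1$. Then $Q^*(s_1,\mathit{enter})\ge\varepsilon/4-1$, which gives (5) for $\varepsilon\ge12$. The initial draws are handled as in Section 5.3. This proves Theorem 5.2(b).

## 6 Discussion and Conclusions

The synchronous convergence result of [6] can be strengthened to a polynomial bound. Under exact evaluation, that strengthening extends to precisely the nonincreasing history weights. It does not extend to games against an opponent, even with the original single-sample rule.

The closest algorithm is the synchronous optimistic policy iteration of Tsitsiklis [14], whose analysis is asymptotic. Chen, Ross and Youssef [4] obtain finite-sample bounds for a modified method that evaluates each policy from a fresh batch of paths. Vieillard et al. [15] bound the errors of averaging schemes with one-step evaluation. These works do not consider drawing actions from a weighted history.

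Several ingredients of Section 4 have precedents. For $L=1$, Lemma 4.2 is the familiar fact that fictitious play earns no more than the best fixed action; see [9]. Reducing a dynamic program to regret bounds at individual states goes back to [7]. Approximate monotonicity is central to [14], and monotone improvement underlies the natural policy gradient bound in [2]. Lemma 4.3 is a windowed form of these ideas.

Known lower bounds have different sources. Those for fictitious play and related dynamics [1, 3, 5, 12] concern normal-form games, whereas Theorem 5.1 concerns an explicitly given acyclic dynamic program. The tree search bounds in [11] and the counterexamples in [10] exploit unequal update frequencies, which synchronous SFP does not have. Lower bounds for Howard's policy iteration, such as [16], need cycles, since that method solves a finite-horizon problem within $T$ improvement steps. Our period-halving step resembles the folding of triangle waves in [13], with modifications for the lag in the players' responses. We know of no earlier characterization of polynomial convergence in terms of history weights.

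The results have three limitations. First, Theorem 5.1 assumes exact evaluation. If $\lambda$ is neither nonincreasing nor a point mass, single-sample noise may disrupt the amplifier, and we have not determined the worst case. Second, our single-sample exponent is $\sqrt T$, while the upper bound of Proposition 4.5 has exponent of order $T$. Third, the clocks use exponentially small rewards, although the error they cause at the initial state is at least one. Whether polynomially bounded integer rewards admit the same dichotomy is open.
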